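# Online Feature Selection in Small Memory Requires Superpolynomially Many Mistakes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online feature selector is meant to keep a few of the $d$ features and forget the rest. We show that in general this cannot be done with polynomially many mistakes, even without noise. We construct sequences, fixed in advance, in which every label is exactly the sum of the same $k$ features, yet every learner with $d^{c}$ bits of memory does essentially no better than guessing for $d^{\Omega(\log k)}$ rounds. Here $c>0$ is an absolute constant. The learner may be randomized, read the whole instance, use any predictor and compute without limit. On the same sequences the ordinary Perceptron makes at most $d^{1.1}$ mistakes. To our knowledge, all earlier memory-based lower bounds for this problem were polynomials of fixed degree. We also determine how large a feature budget is needed. For fixed, sufficiently large $k$ and a separator of $L1$ norm $R$, a budget of order $R^2$ is necessary and sufficient for a small-memory learner to reach small error in $\tilde O(d)$ rounds.

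## Keywords

Feature Selection, Online Learning, Mistake Bounds, Memory Lower Bounds

## 1. INTRODUCTION

Feature selection rests on the expectation that few features matter. If a linear classifier uses $k$ of $d$ features, about $k\log d$ bits describe it, and a learner with enough memory makes only about $k\log d$ mistakes [14]. For high-dimensional streams one would like the learner, and not only its final answer, to be small.

Hoi, Wang, Zhao and Jin [11] formulated this goal as **Online Feature Selection** (OFS). Their learners see each instance in full but retain only $B$ weights between rounds. They showed that truncating the Perceptron to its $B$ largest weights can fail on data that two features classify, and they proposed a norm constraint as the remedy. This leaves a basic question. Is the failure an accident of one truncation rule? Could a better rule learn every sparse linear classifier with little memory and a number of mistakes polynomial in $d$?

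We prove that no rule can. Our lower bound of $d^{\Omega(\log k)}$ mistakes is unconditional. It holds when the memory is exponentially larger than the description of the target, and when the margin is only polynomially small. It also applies to noiseless sparse regression and to Boolean features. A second theorem explains why a norm constraint is the right remedy: the budget that a small-memory learner needs is governed by the $L1$ norm of the target, even when the number of relevant features is fixed.

Section 2 discusses earlier work. Section 3 gives the model, the hard sequences and the theorems. Section 4 contains the proofs, and Section 5 concludes.

## 2. RELATED WORK

Our results connect sparse online learning with lower bounds for learning in bounded memory.

Truncation [11, 13] and sketching [23] are the usual ways to keep an online linear classifier small. Foster, Kale and Karloff [7] proved that online sparse regression with few observed features is computationally hard unless NP $\subseteq$ BPP. We restrict neither observation nor computation in our main theorem, and we need no complexity assumption.

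Known memory bounds for sparse linear problems are polynomial. With $S$ bits, finding one informative feature takes about $d/S$ examples [19], sparse regression takes about $kd/S$ [21], and detecting a weakly correlated pair takes at least about $d^2/S$ [6]. Brown, Bun and Smith [4] obtain strong memory bounds near the minimal sample size, which weaken as the sample grows. These results hold for independent examples, whereas our sequences are oblivious but not independent.

Superpolynomial bounds are known for parities and related classes [8, 12, 18], and recent work treats distributions with many matching moments [25]. Those problems are hard for statistical queries. Linear classifiers with a polynomial margin are not, and under a known distribution statistical query learners can be run in small memory [22].

For $n$ experts and an oblivious sequence, a line of work [17, 20] led to the algorithm of Peng and Rubinstein [16], with regret $\tilde O(\sqrt{nT})$ in polylogarithmic memory. They raise the question of memory tradeoffs for structured sets of experts. We show that for sparse linear classifiers no horizon polynomial in $d$ suffices.

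The closest construction is Blanchard's [3], who resamples probing subspaces over nested periods to prove lower bounds for convex feasibility. There the solution is dense, the memory is subquadratic in its dimension, and the bound is superpolynomial only at superpolynomially small accuracy. We also use nested periods. We further borrow secret sharing along a formula [1], the replacement of advice by fixed coordinates [5, 10, 24], and the analysis of short messages by hypercontractivity [9].

## 3. ONLINE FEATURE SELECTION IN SMALL MEMORY

### 3.1 Problem Setting

A sequence of examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$, $t=1,\dots,T$, is fixed before learning starts. An *$S$-bit learner* carries one of $2^S$ states between rounds. It predicts $y_t$ from its state and $\mathbf x_t$, and then computes its next state from its state and $(\mathbf x_t,y_t)$. Both maps are arbitrary and may depend on $t$ and on a free random tape. We write $M$ for the number of mistakes.

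A learner has *budget $B$* if, before seeing $\mathbf x_t$, it selects at most $B$ features and its prediction depends on $\mathbf x_t$ only through them. Its update may still use the whole example. The algorithms of [11], run with polylogarithmic precision, have budget $B$ and use $\tilde O(B)$ bits.

A sequence is *$R$-separable* if $\|\mathbf x_t\|_\infty\le1$ and $y_t\mathbf w^\top\mathbf x_t\ge1$ for all $t$, for some $\mathbf w$ with $\|\mathbf w\|_1\le R$. Logarithms are binary, and TV denotes total variation distance.

### 3.2 Hard Sequences

#### *3.2.1 A Simple Approach with Two Features*

Take two groups of features, and give each left feature a hidden partner on the right. Color the features at random so that partners have equal colors, and draw a large random mask $r(c)$ for each color $c$. A left feature of color $c$ has value $y+r(c)$, and a right feature of that color has value $-r(c)$.

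Any left and right features of equal color sum to $y$, but only partners keep doing so when the colors are redrawn. A color class is too large to remember, so partners are slow to find. Still, a learner can try all pairs, and this approach gives only a polynomial bound.

#### *3.2.2 A Recursive Approach*

We now split each of these values again in the same way, and redraw the colors of the new level much faster. After a recoloring at one level, the few values that the learner knows how to reconstruct have no useful coincidences of color. It must learn to reconstruct new ones, which is the problem one level down. The colors change again before it can finish.

Fix $k=2^L$ with $L\ge1$ and an integer $P\ge k^{160}$. We do not optimize constants. Put

$$T=P^L,\qquad D=P^5,\qquad m=P^{44},\qquad V=[m]\times\mathbb Z_D,\qquad n=|V|=P^{49}.$$

Take a complete binary tree with leaves at height $0$ and root at height $L$. The children of node $\alpha$ are $\alpha0$ and $\alpha1$. A *cell* is a pair $u=(\alpha,v)$ with $v\in V$. Let $\mathcal U_h$ be the set of cells at height $h$, so $|\mathcal U_h|\le kn\le P^{50}$. Every internal cell $u$ has a hidden *partner* $f(u)\in V$.

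**Views.** A *view* at height $h\ge1$ consists of shifts $s(\alpha,j)\in\mathbb Z_D$, for nodes $\alpha$ at that height and $j\in[m]$, and *left colors* $z(u)\in\mathbb Z_D$, for $u\in\mathcal U_h$. The shifts define the *right colors*
$$c(\alpha,(j,i))=s(\alpha,j)+i.$$

For $X\subseteq\mathcal U_h$, let $\nu_X(f)$ be the following distribution of views. The shifts are independent and uniform. For $u=(\alpha,v)\in X$ we set $z(u)=c(\alpha,f(u))$. The other left colors are independent and uniform. The hard sequences use $X=\mathcal U_h$, and smaller sets occur only in the analysis.

**Shares.** Given views at all heights, a value $y$, and integer *masks* $r(\alpha,i)$ for internal $\alpha$ and $i\in\mathbb Z_D$, define the *shares* by

$$
\begin{aligned}
g(\mathrm{root},v)&=y,\\
g(\alpha0,v)&=g(\alpha,v)+r(\alpha,z(\alpha,v)),\\
g(\alpha1,v)&=-r(\alpha,c(\alpha,v)).
\end{aligned}\tag{1}
$$

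Masks are drawn from the distribution $\pi_N(j)\propto\max(N-|j|,0)^2$ on $\mathbb Z$. For $y=\pm1$, all shares then lie in $\{-Q,\dots,Q\}$, where $Q=LN$.

**Algorithm 1** Generating a hard sequence

```
Input
    • P, L, mask range N, number of slots H
Initialization
    • Draw a uniform partner f(u) in V for every internal cell u
    • Give every leaf cell H features; draw one uniformly as its slot
for t = 1, ..., T do
    for every h in {1, ..., L} such that P^(h-1) divides t-1 do
        Draw a new view at height h from ν_X(f), with X = U_h
    end for
    Draw a uniform label y_t and independent masks from π_N
    Compute the shares by (1), with y = y_t
    Put the share of each leaf cell in its slot
    Fill its other features independently and uniformly from {-Q, ..., Q}
    Pad with zeros to dimension d and output (x_t, y_t)
end for
```

Since $z(\alpha,v)=c(\alpha,f(\alpha,v))$, equation (1) gives
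$$g(\alpha,v)=g(\alpha0,v)+g(\alpha1,f(\alpha,v)).$$
Expanding from any root cell expresses $y_t$ as a sum of $k$ features. These features depend only on the partners and slots, so **the same $k$ features sum to the label in every round**.

### 3.3 Mistake Bounds

Our main theorem restricts only the memory.

THEOREM 1. *Let $k=2^L\ge2$, $P\ge k^{160}$ and $d\ge P^{106}$. There is a distribution over sequences of $T=P^L$ examples, with integer features of magnitude at most $P^4$, such that:*

1. *in every sequence, some fixed set of $k$ features sums to $y_t$ in every round;*
2. *every $P$-bit learner has*
$$\mathbb E[M]\ \ge\ \Big(\frac12-\frac{205L}{P}\Big)T .$$

Table 1 shows the result for $P=\lfloor d^{1/106}\rfloor$. The Halving algorithm [14] can be run by storing the examples on which it erred. The Perceptron entry is the usual margin bound $kdP^8$. Rescaling to the normalization $\|\mathbf x_t\|_2\le1$ of [11] changes none of the entries.

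**Table 1: Learning the sequences of Theorem 1.**

| Learner | Memory in bits | Mistakes |
|---|---|---|
| Halving | $O(kd\log^2d)$ | at most $k\log d$ |
| Perceptron | $O(d\log d)$ | at most $d^{1.1}$ |
| Trying supports in turn | $O(k\log d)$ | at most $d^k$ |
| Every learner | at most $d^{1/106}$ | at least $d^{\Omega(\log k)}$ |

Three consequences follow.

- For no function $F$ can a learner with $F(k)d^{o(1)}$ bits guarantee $F(k)d^{O(1)}$ mistakes. When $k$ is a small power of $d$, the lower bound is $d^{\Omega(\log d)}$.
- Noiseless sparse regression has expected square loss at least $(1-820L/P)T$. To see this, clip the prediction $\hat y$ to $[-1,1]$, round it randomly to a sign with mean $\hat y$, and use $(\hat y-y)^2\ge1-2y\hat y$.
- Writing the features in binary gives the same bound for Boolean threshold functions with $O(k\log d)$ relevant variables and polynomially bounded integer weights.

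For learners with a budget, the margin can be made independent of both the dimension and the memory.

THEOREM 2. *Let $k=2^L\ge2$, $P\ge k^{160}$, $d\ge P^{50}$, $1\le B\le P^2$ and $0<\varepsilon<1$. Put $R=3k^2L\sqrt B/\varepsilon$. There is a distribution over sequences of $T=P^L$ examples, each $R$-separable by a $k$-sparse vector, on which every $P$-bit learner with budget $B$ has*
$$\mathbb E[M]\ \ge\ \Big(\frac12-\varepsilon-\frac{201L}{P}\Big)T .$$

The following complement is a direct combination of [16] with online gradient boosting [2].

PROPOSITION 1. *For every $B$ and $R\ge1$ there is a learner with budget $B$ and $B\,\mathrm{polylog}(dT)$ bits that has, on every $R$-separable sequence,*
$$\mathbb E[M]\le16R^2T/B+\tilde O(R^2\sqrt{dT}).$$

Thus a budget of $16R^2/\varepsilon$ gives error rate $2\varepsilon$ after $\tilde O(dR^4/\varepsilon^2)$ rounds. With budget $(\varepsilon R/3k^2L)^2$, the error rate can stay at $1/2-\varepsilon-o(1)$ for $d^{\Omega(\log k)}$ rounds. For fixed $k$ and $\varepsilon$, the two budgets differ by a constant factor.

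## 4. THEORETICAL ANALYSIS

We work from the root down. At each height we replace all but a few left colors by independent ones, and show that the learner's accuracy barely changes. After the last replacement, the label is statistically hidden.

### 4.1 Two Tools

The first tool is the General Hypercontractivity Theorem [15, Chapter 10], specialized to bounded functions. We write $|\chi|$ for the number of nonzero entries of a frequency $\chi$.

PROPOSITION 2. *Let $\varphi$ be a $[0,1]$-valued function of finitely many independent uniform elements of $\mathbb Z_D$, with mean $p$. For $q>2$ and $\rho=(qD)^{-1/2}$,*
$$\sum_\chi\rho^{2|\chi|}|\hat\varphi(\chi)|^2\le p^{2-2/q}.$$

Suppose the coordinates of a random vector are divided into groups. Call the vector *spread* on a family of groups if, for every subfamily $U$, each value of the vector on $U$ has probability at most $P^{|U|}$ times its uniform probability. The second tool is the standard decomposition of [5, 10].

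LEMMA 1. *Let $W$ be uniform on a finite product set whose coordinates are divided into groups. Let $a$ be a jointly distributed variable with at most $2^b$ values, where $b\ge\log P$. There is a function $\xi$ of $(a,W)$ that determines $a$, a family $I$ of groups, and $W_I$, such that:*

1. *given any value of $\xi$, $W$ is spread on the groups outside $I$;*
2. *the event $|I|>2b/\log P$, called overflow, has probability at most $1/P$;*
3. *if $a$ is constant, then $I=\emptyset$.*

PROOF. Fix a value of $a$, and let $Z$ initially be the conditional support of $W$. Choose a maximal family $I$ for which some $w_I$ satisfies
$$\Pr(W_I=w_I\mid a,\ W\in Z)\ge P^{|I|}\Pr(W_I=w_I).$$
The empty family always qualifies. Make $\{W\in Z:W_I=w_I\}$ a part, remove it from $Z$, and repeat until $Z$ is empty. Let $\xi$ record $a$ and the part containing $W$. Maximality gives (1), and (3) is immediate.

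The displayed inequality implies $\Pr(a,\,W\in Z)\le P^{-|I|}$. So when the first overflowing part is formed, the remaining probability is at most $2^{-2b}$. Summing over the values of $a$ gives (2). □

### 4.2 Forgetting the Partners

Fix a height $h\ge1$, write $\mathcal U=\mathcal U_h$, and let $f$ denote the partners at this height. We first show that one short message about a view hardly depends on partners that are spread.

LEMMA 2. *Let $X'\subseteq X\subseteq\mathcal U$, and let $Y=X\setminus X'$ be divided into at most $J=P^3$ groups. Let $f$ be random, constant on $X'$, and spread on these groups. For every randomized map $\Phi$ from views to at most $2^{2P}$ messages,*
$$\mathbb E_f\,\mathrm{TV}\big(\Phi(\nu_X(f)),\ \Phi(\nu_{X'}(f))\big)\le3P^{-2}.$$

PROOF. For $u=(\alpha,v)$ with $f(u)=(j,i)$, call $\mathrm{cl}(u)=(\alpha,j)$ the *class* of $u$, and put $i_u=i$. For $u\in X$ we then have $z(u)=s(\mathrm{cl}(u))+i_u$.

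Fix a message, and consider its probability as a function of the view. Substitute the above formula for the colors in $X'$, and average over the colors outside $X$. This gives a function $\varphi(z_Y,s)\in[0,1]$ that does not depend on $f$. Its mean $p$ is the probability of the message under $\nu_{X'}(f)$. By Fourier expansion, its probability under $\nu_X(f)$ is

$$F(f)=\sum_{\theta\in\mathbb Z_D^Y}\hat\varphi(\theta,-\theta_*)\,\exp\Big(\frac{2\pi\sqrt{-1}}{D}\sum_{u\in Y}\theta_ui_u\Big),
\qquad \theta_*=\sum_{u\in Y}\theta_u\mathbf 1_{\mathrm{cl}(u)} .$$

Let $F_U$ collect the terms for which the support of $\theta$ meets exactly the groups in $U$. Then $F_\emptyset=p$, and $F_U$ depends on $f$ only through the groups in $U$. Let $\|\cdot\|$ be the $L2$ norm under *uniform* $f$. Spreadness gives $\mathbb E|F_U|\le P^{|U|/2}\|F_U\|$. Orthogonality in the variables $i_u$ gives

$$\|F_U\|^2=\sum_{\theta}\sum_\beta\Pr(\theta_*=-\beta)\,|\hat\varphi(\theta,\beta)|^2,\tag{2}$$

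where $\theta$ ranges over the terms of $F_U$ and the classes are uniform.

The probability in (2) vanishes unless $|\beta|\le|\theta|$. With $w=\min(|\theta|,J)$, we claim that

$$\Pr(\theta_*=-\beta)\le(8J/m)^{w/2}.\tag{3}$$

Condition on the classes of all but $w$ elements of the support of $\theta$. Those $w$ elements must contribute a prescribed vector $\beta'$, and we may assume $|\beta'|\le w$. Reveal their classes in order. Call an element *old* if its class is in the support of $\beta'$ or equals that of an earlier element. Each is old with conditional probability at most $2w/m$. The contribution of an element that is not old must be cancelled by a later, old element of the same class. Elements that are not old have distinct classes, so at least $w/2$ elements are old. This has probability at most $2^w(2w/m)^{w/2}$, which proves (3).

Take $q=2P$ and $\rho^2=1/(qD)=1/(2P^6)$. Our parameters satisfy $P^8\sqrt{8J/m}\le\rho^4$. Since $|U|\le w$, whenever $|\beta|\le|\theta|$ we have
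$$P^{8|U|}\Pr(\theta_*=-\beta)\le\rho^{4w}\le\rho^{2(|\theta|+|\beta|)}+\rho^{4J}.$$
By (2), Proposition 2 and Parseval's identity,
$$\sum_{U\ne\emptyset}P^{8|U|}\|F_U\|^2\le p^{2-2/q}+\rho^{4J}.$$
Also $\sum_{U\neq\emptyset}P^{-7|U|}\le(1+P^{-7})^J-1\le2P^{-4}$. The Cauchy–Schwarz inequality now yields
$$\mathbb E|F-p|\le\sum_{U\ne\emptyset}P^{|U|/2}\|F_U\|\le\sqrt2\,P^{-2}\big(p^{1-1/q}+\rho^{2J}\big).$$

Sum over the at most $2^q$ messages. Concavity gives $\sum p^{1-1/q}\le2$, and $2^q\rho^{2J}\le1$. Halving the sum proves the lemma. □

Lemma 2 allows far fewer groups than there are cells. We therefore apply it repeatedly, each time subdividing only the groups that had to be fixed.

LEMMA 3. *Let $f$ be uniform and independent of a variable $G$. Let $a$ be jointly distributed with them and have at most $2^b$ values, where $P\le b\le2^{-160}P^2$. There is a set $\mathcal K\subseteq\mathcal U$, a function of $(a,G,f)$, with the following properties.*

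1. *$|\mathcal K|\le P^2$, and $\mathcal K=\emptyset$ if $a$ is constant.*
2. *The triple $(a,\mathcal K,f|_{\mathcal K})$ can be encoded in $2^{154}b$ bits.*
3. *Consider any machine that reads $P$ independent views. After each, it emits one of $2^{2P}$ messages, as a randomized function of $(a,G)$, that view and the earlier messages. Given $(a,G,f)$, compare its transcripts on views from $\nu_{\mathcal U}(f)$ and on views from $\nu_{\mathcal K}(f)$. Their expected TV distance is at most $200/P$.*

PROOF. Name the cells by distinct strings in $[P]^{50}$. For $r=0,\dots,50$ we construct a set $I_r$ of at most $P^2$ prefixes of length $r$, such that $a_r=(a,I_1,\dots,I_r)$ has at most $2^{b_r}$ values, where $b_r=8^rb$. Let $X_r$ be the set of cells with a prefix in $I_r$. We start from the empty prefix, so $X_0=\mathcal U$.

To pass from $r$ to $r+1$, group all cells by their prefixes of length $r+1$. Conditionally on $G$, apply Lemma 1 to $f$ and $a_r$, obtaining $\xi$ and $I$. On overflow put $I_{r+1}=\emptyset$. Otherwise let $I_{r+1}$ consist of the members of $I$ that extend a member of $I_r$.

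Then $|I_{r+1}|\le2b_r/\log P\le P^2$. Its members come from at most $P^3$ candidates determined by $a_r$. Given $a_r$, it therefore has at most $(P^3+1)^{2b_r/\log P}\le2^{7b_r}$ values, as required.

Put $\mathcal K=X_{50}$. Property (1) is clear. Given $\mathcal K$, the partners $f|_{\mathcal K}$ have at most $n^{|\mathcal K|}\le2^{98b_{49}}$ values. Since $b_{50}+98b_{49}<2^{154}b$, property (2) follows.

For (3), fix $r$ and condition on $G$ and on a value of $\xi$ without overflow. Now the machine, $X_r$, $X_{r+1}$ and $f|_{X_{r+1}}$ are fixed. Moreover, $f$ is spread on the at most $P^3$ groups that form $X_r\setminus X_{r+1}$.

Replace the views from $\nu_{X_r}(f)$ by views from $\nu_{X_{r+1}}(f)$ one at a time, from first to last. At each replacement, the distribution of the earlier messages does not depend on $f$. Lemma 2, applied for each value of those messages, bounds the expected change in the next message by $3P^{-2}$. Later messages are generated in the same way in both experiments and cannot increase the distance.

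The $P$ replacements cost at most $3/P$, and overflow costs at most $1/P$. Summing over the 50 values of $r$ proves (3). □

### 4.3 Hiding the Label

Fix views $\omega$ at all heights above $h$. Call $\mathcal K\subseteq\mathcal U_h$ *safe for $\omega$* if, for every $E\subseteq\mathcal K$, there is an integer vector $\delta$ of masks for the nodes above height $h$ such that:

- $\delta$ has at most $|E|$ nonzero entries;
- the shares $\Delta$ computed by (1) from root value $2$ and masks $\delta$ vanish on $E$;
- all entries of $\delta$, and all shares $\Delta$ at height $h$, have magnitude at most $2^{L-h+1}$.

In words, a small change of masks flips the label without changing the shares on $E$. The empty set is safe at height $L$.

LEMMA 4. *(a) Let $\mathcal K\subseteq\mathcal U_h$ be safe for $\omega$, where $h\ge1$. Fix $f|_{\mathcal K}$ and a set $\mathcal K'\subseteq\mathcal U_{h-1}$ of size at most $P^2$. If $\omega_h\sim\nu_{\mathcal K}(f)$, then $\mathcal K'$ is safe for $(\omega,\omega_h)$ with probability at least $1-1/P$.*

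*(b) If $\mathcal K\subseteq\mathcal U_0$ is safe, then no randomized function of the shares on $\mathcal K$ predicts a uniform label with probability above $1/2+2k\sqrt{|\mathcal K|}/N$.*

PROOF. (a) Give the cell $(\alpha0,v)$ the color $z(\alpha,v)$, and the cell $(\alpha1,v)$ the color $c(\alpha,v)$. Call $(\alpha0,v)\in\mathcal K'$ *new* if $(\alpha,v)\notin\mathcal K$. The color of a new cell is uniform and independent of all other colors. So, except with probability $|\mathcal K'|^2/D\le1/P$, no new cell has the color of another cell of $\mathcal K'$. Assume this.

Given $E'\subseteq\mathcal K'$, let $E=\{(\alpha,v)\in\mathcal K:(\alpha0,v)\in E'\}$, and take $\delta$ and $\Delta$ for $E$. For every new $(\alpha0,v)\in E'$ set
$$\delta(\alpha,z(\alpha,v))=-\Delta(\alpha,v),$$
and set the other masks at height $h$ to zero.

By (1), each new cell of $E'$ has share zero. Every other cell of $E'$ has a color whose mask is zero, and it is either a right child or a left child with parent in $E$. Its share is therefore zero too. At most $|E'|$ masks are nonzero in total, and magnitudes at most double.

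(b) Take $\delta$ for $E=\mathcal K$. By linearity, the pairs $(y,r)=(-1,r)$ and $(+1,r+\delta)$ give the same shares on $\mathcal K$. The probability of a correct prediction is thus at most $\frac12+\frac12\mathrm{TV}(r,r+\delta)$.

The sequence $\max(N-|j|,0)$ has squared norm at least $2N^3/3$, and its squared distance from its unit shift is $2N$. Hence a shift by at most $2k$ moves $\sqrt{\pi_N}$ by at most $2\sqrt3\,k/N$ in Euclidean norm. Squared distances between square roots of distributions are subadditive over products, and the distance itself bounds TV. Therefore $\mathrm{TV}(r,r+\delta)\le4k\sqrt{|\mathcal K|}/N$. □

### 4.4 Proof of Theorems 1 and 2

We use two settings of Algorithm 1.

- For Theorem 1, take $N=P^3$, $H=P^{56}$ and $\varepsilon_0=4/P$. There are $knH\le P^{106}$ features before padding, and $Q\le P^4$.
- For Theorem 2, take $N=\lceil2k\sqrt B/\varepsilon\rceil$, $H=1$ and $\varepsilon_0=\varepsilon$, and divide the features by $Q$. There are $kn\le P^{50}$ features before padding. The separator has $L1$ norm $kQ\le R$.

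The distribution of sequences does not depend on the learner, so we may fix the learner's random tape.

Let $W_0$ be the slots and, for $h\ge1$, let $W_h$ be the partners at height $h$. A *block of height $h$* is one of the consecutive intervals of $P^h$ rounds into which the sequence divides. The views above height $h$ are constant in a block. For $h\ge1$, a block consists of $P$ blocks of height $h-1$, called its *periods*, each with a new view at height $h$.

We can run a block from any initial state and any views above height $h$, using $W_{\le h}$ and fresh randomness for everything else. The *advantage* in a block is the expected fraction of correct predictions minus $1/2$.

LEMMA 5. *Fix a block of height $h$. Let $W_{\le h}$ be uniform, and let $a$ be a jointly distributed variable with at most $2^{b}$ values, where $b=2^{160(L-h)}P$. Let the initial state be a function of $a$. There is a set $\mathcal K\subseteq\mathcal U_h$ of size at most $P^2$, a function of $(a,W_{\le h})$, such that for every choice $\omega=\omega(a)$ of views above height $h$, the advantage is at most*
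$$\Pr(\mathcal K\text{ is not safe for }\omega)+\varepsilon_0+201h/P .$$
*If $h\ge1$ and $a$ is constant, then $\mathcal K=\emptyset$.*

The order of quantifiers matters: $\mathcal K$ is chosen before $\omega$.

PROOF. We use induction on $h$. The assumption $P\ge k^{160}$ gives $b\le2^{-160h}P^2$.

*Height 0, Theorem 2.* Let $\mathcal K$ be the set of leaf cells whose features the learner selects. It is determined by the initial state and has size at most $B$. Lemma 4(b) gives the claim.

*Height 0, Theorem 1.* Apply Lemma 1 to $W_0$, with one group per cell. Put $\mathcal K=I$, or $\mathcal K=\emptyset$ on overflow. Condition on a value of $\xi$ without overflow, and on the label and masks. All shares are now fixed, and the slots outside $\mathcal K$ are still spread.

Let $Q'=2Q+1$. Relative to the uniform distribution, the features of the cells outside $\mathcal K$ have density
$$\mathbb E_{W_0}\prod_{u\notin\mathcal K}Q'\,\mathbf 1[x_{u,W_0(u)}=g(u)].$$
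Its second moment is $\mathbb E[(Q')^{A}]$, where $A$ counts the cells outside $\mathcal K$ on which two independent copies of the slots agree. By spreadness, the copies agree on a given set $U$ with probability at most $(P/H)^{|U|}$. Using $kQ'\le P^4$, we get
$$\mathbb E[(Q')^A]\le\sum_U(Q'P/H)^{|U|}\le\exp(knQ'P/H)\le1+2P^{-2}.$$

So replacing these features by independent uniform ones costs at most $1/P$ in TV. After the replacement, the instance is a randomized function of the shares on $\mathcal K$. If $\mathcal K$ is safe, Lemma 4(b) bounds the advantage by $2kP/N\le2/P$. Adding $1/P$ for overflow gives the claim.

*Inductive step.* Apply Lemma 3 with $f=W_h$ and $G=W_{<h}$ to obtain $\mathcal K$. Then fix $\omega(a)$.

The examples in a period depend on $f$ only through that period's view. So a machine that knows $(a,G)$, the view and the learner's state can simulate the period. Let its message be the learner's final state, together with a bit recording whether the prediction in a uniformly random round of the period was correct. The advantage is the expected average of these bits, minus $1/2$. By Lemma 3(3), it changes by at most $200/P$ if the views at height $h$ are drawn from $\nu_{\mathcal K}(f)$.

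Consider any period of this modified experiment. Let $\sigma$ be the learner's state at its start, and put
$$a'=(a,\ \mathcal K,\ f|_{\mathcal K},\ \sigma).$$
This takes at most $2^{154}b+P\le2^{160}b$ bits, and $G$ is still marginally uniform. The induction hypothesis supplies a set $\mathcal K'\subseteq\mathcal U_{h-1}$ that is a function of $(a',G)$.

The period's view $\omega_h$ is a function of $a'$ and of fresh shifts and colors $\zeta$, which are independent of $(a',G)$. For each fixed $\zeta$, the views $(\omega,\omega_h)$ are thus a function of $a'$, and the hypothesis applies with the same $\mathcal K'$. Averaging over $\zeta$ bounds the advantage in the period by
$$\Pr\big(\mathcal K'\text{ is not safe for }(\omega,\omega_h)\big)+\varepsilon_0+201(h-1)/P .$$

By Lemma 4(a), applied conditionally on $(a',G)$, this probability is at most $\Pr(\mathcal K\text{ is not safe for }\omega)+1/P$. Averaging over the periods and adding $200/P$ completes the induction. □

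The whole sequence is a block of height $L$ with a constant initial state. Take $a$ constant. Then $\mathcal K=\emptyset$ is safe, and the advantage is at most $\varepsilon_0+201L/P$. This proves Theorems 1 and 2. □

### 4.5 Proof of Proposition 1

We use [16, Theorem 1.1]. For $2d$ experts with losses in $[0,1]$ fixed in advance, it gives an algorithm that follows one expert per round, uses $\mathrm{polylog}(dT)$ bits, and has expected regret $\Gamma=\tilde O(\sqrt{dT})$. Rounding losses to multiples of $1/T$ adds only $O(1)$ to $\Gamma$.

Run $B$ independent copies, whose experts are the signed coordinate vectors. If copy $j$ chooses $\mathbf e_{t,j}$, put
$$\mathbf w_{t,j}=(1-\eta_j)\mathbf w_{t,j-1}+\eta_j\mathbf e_{t,j},\qquad\eta_j=\frac2{j+1},\qquad\mathbf w_{t,0}=0 .$$
Predict with the $B$-sparse vector $\mathbf w_{t,B}$.

Let $\ell(z)=\max(1/R-z,0)^2$ and $z_{t,j}=y_t\mathbf w_{t,j}^\top\mathbf x_t$. In copy $j$, charge expert $\mathbf e$ the loss $\ell'(z_{t,j-1})\,y_t\mathbf e^\top\mathbf x_t\in[-4,4]$. These losses depend only on the sequence and on earlier copies, so copy $j$ has expected regret at most $8\Gamma$.

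The separator divided by $R$ lies in the convex hull of the experts and has zero $\ell$-loss. Let $E_j=\mathbb E\sum_t\ell(z_{t,j})$. Since $\ell$ is convex and $\ell'$ is 2-Lipschitz,
$$E_j\le(1-\eta_j)E_{j-1}+8\eta_j\Gamma+4\eta_j^2T .$$
By induction, $E_j\le16T/(j+1)+8\Gamma$. Each mistake has $\ell$-loss at least $1/R^2$, so $\mathbb E[M]\le R^2E_B$. □

## 5. CONCLUSIONS

We showed that sparsity alone does not make online feature selection possible in small memory. A noiseless sum of $k$ features can force $d^{\Omega(\log k)}$ mistakes from every learner with $d^{1/106}$ bits, although the Perceptron learns it in polynomial time. For fixed, sufficiently large sparsity, fast learning in small memory begins at a budget proportional to the squared $L1$ norm of the separator.

The results are asymptotic, and their constants are far from practical dimensions. We have not closed the gap between $d^{\Omega(\log k)}$ and the $d^k$ mistakes of exhaustive search. Our proof also does not cover memory close to $d$, or independent and identically distributed examples.
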